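\documentclass[12pt]{amsart}
\usepackage{mathtools, amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[a4paper, margin=2.71cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\renewcommand{\O}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\uu}{\mathbf u}
\newcommand{\mm}{\mathbf m}
\newcommand{\ve}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\var}{\mathbf{Var}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ent}{ent}

\title[Chaos and Fast Mixing on Expanders]
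{Chaos and Fast Mixing\\ for Occupancy Processes on Strong Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let each vertex of a regular graph with $n$ vertices draw its next state from a smooth, strictly positive function of its neighborhood average. We assume that the nontrivial eigenvalues of the random walk are below a small constant in absolute value, so the degree may stay bounded. Our first theorem says that if the mean-field map is hyperbolic, then time averages of the mean state are close to its SRB measures after $\O(\log n)$ steps. Our second theorem gives an open set of three-state rules for which the stationary mean state does not concentrate and follows a deterministic chaotic process, although the mixing time has order $\log n$. For an open dense set of two-state rules, the mixing time is either $\O(\log n)$ or at least exponential, according to the number of attracting periodic points.
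\end{abstract}

\maketitle

\section{Introduction}
\noindent
Sclosa, Mandjes and Bick~\cite{SMB} proved that an occupancy process on a graph of large degree follows a deterministic iteration, for a time logarithmic in the degree. They used this to produce random graphs with chaotic edge density, and they closed with a warning: a finite-time approximation gives no right to transfer long-time properties of the iteration to the process. This leaves two questions. Which long-time statistics does the process select? And can chaos survive when each vertex has a bounded number of neighbors?

We answer the first question for hyperbolic rules on strong expanders, and we answer the second affirmatively. Chaos also has an unexpected effect: it allows long-range order to coexist with logarithmic mixing.

\smallskip

Let $\Delta\subset\R^k$ be a nondegenerate simplex. Its set $S$ of $k+1$ corners is the set of \emph{states}, and a point $p\in\Delta$ is identified with the probability law on $S$ that has mean $p$. Let $G=(V,E)$ be a simple regular graph with $n$ vertices, let $P$ be the matrix of its random walk, and put
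\[
A=P-\tfrac1n\one\one^{\mathsf T},\qquad \lambda=\lambda(G)=\|A\|_{2\to2}.
\]
For $x\in S^V$ write $x_{N_v}=(Px)_v$ and $\bar x=n^{-1}\sum_v x_v$.

\begin{definition}
A \emph{rule} is a $C^3$ map $g$ from $\Delta$ to its interior. The \emph{occupancy process} is the Markov chain $X(t)\in S^V$ in which, given $X(t)$, the states $X_v(t+1)$ are independent with laws $g(X_{N_v}(t))$. Its \emph{mean state} is $m_t=\bar X(t)$. We denote its stationary law by $\pi$ and its total variation mixing time by $\tmix$.
\end{definition}

For $\Delta=[0,1]$ this is the case $1-f=g$ of~\cite{SMB}, which is the case used there for chaotic random graphs. The \emph{chain recurrent set} $\mathcal R$ of $g$ consists of the points that lie on a periodic $\delta$-pseudo-orbit for every $\delta>0$.

\begin{definition}
A rule is \emph{hyperbolic} if there are $C$ and $\tau<1$ with the following property. Along every two-sided orbit $(y_t)$ in $\mathcal R$ there are splittings $\R^k=E^s_t\oplus E^u_t$, with projections of norm at most $C$, such that $Dg(y_t)E^s_t\subseteq E^s_{t+1}$, $Dg(y_t)E^u_t=E^u_{t+1}$, and
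\[
|Dg^j(y_t)w|\le C\tau^j|w|\ \text{ on }E_t^s,\qquad |w|\le C\tau^j|Dg^j(y_t)w|\ \text{ on }E^u_t .
\]
For a $g$-invariant probability measure $\mu$, let $\ent(\mu)$ be its Kolmogorov--Sinai entropy and let $\chi(\mu)$ be the integral of the sum of its positive Lyapunov exponents. We call $\mu$ an \emph{SRB measure} if $\ent(\mu)=\chi(\mu)$. These measures form a convex set $\mathcal S$.
\end{definition}

An attracting periodic orbit carries an SRB measure, and a linearly unstable one does not. Distances between measures are taken in the Wasserstein metric $W_1$.

\subsection{Main results}
The only hypothesis on the regular graph is $\lambda(G)\le\lambda_0$, with $\lambda_0$ independent of $n$. By Friedman's theorem~\cite{Fr}, random $d$-regular graphs satisfy it with high probability when $d$ is a large constant.

\begin{theorem}[Selection of SRB Measures]\label{thm:srb}
Let $g$ be a hyperbolic rule and let $\ve>0$. There are $\lambda_0,C>0$ such that, for every regular graph with $\lambda(G)\le\lambda_0$, every initial state, and every $T\ge C\log n$,
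\[
\E\,\dist\Big(\frac1T\sum_{t<T}\delta_{m_t},\ \mathcal S\Big)\le\ve .
\]
In particular, the law of the mean state under $\pi$ is within $\ve$ of $\mathcal S$.
\end{theorem}

It is classical that small noise selects SRB measures~\cite{Ki,Yo,CY}. The difficulty here is that the noise is not the leading perturbation. At degree $d$, the difference $m_{t+1}-g(m_t)$ has a random part of order $n^{-1/2}$ and a systematic part, typically of order $1/d$, which depends on the whole configuration. An arbitrary perturbation of the second size could pin $m_t$ to an unstable orbit for an exponentially long time. We have to show that the actual one does not.

The second theorem describes a chaotic case with errors that vanish as $n\to\infty$ at fixed degree. We identify $\R^2$ with $\mathbb C$ and take a triangle $\Delta$ whose interior contains $\{|z|\le12\}$. This is only a choice of coordinates for three states.

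\begin{theorem}[Chaos and Fast Mixing]\label{thm:chaos}
There is a nonempty $C^2$-open set $\mathcal U$ of three-state rules with the following property. For each $g\in\mathcal U$ there are $\lambda_0,c,C>0$ such that every regular graph with $\lambda(G)\le\lambda_0$ admits a stationary process $(y_t)_{t\in\Z}$ in $\{9\le|z|\le11\}$ for which the following hold.
\begin{enumerate}[(i)]
\item The process $y$ is deterministic: $y_{t+1}=\Psi(y_t,y_{t-1},\dots)$ for a map $\Psi$ satisfying $|\Psi(\uu)-\Psi(\uu')|\le C\sum_i2^{-i}|u_i-u_i'|$. It is mixing and has Kolmogorov--Sinai entropy at least $c$. The argument of $y_0$ has a density between $e^{-1}$ and $e$ with respect to the uniform law.
\item The stationary occupancy process can be coupled to $y$ so that
\[
\P\big(|m_t-y_t|\le n^{-2/5}\text{ for all }0\le t\le n^c\big)\ge1-Cn^{-c}.
\]
\item $c\log n\le\tmix\le C\log n$.
\end{enumerate}
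\end{theorem}

The map $\Psi$ and the law of $y$ depend on $G$, while the constants do not. Part (iii) concerns the entire configuration and the worst initial state. We prove Theorem~\ref{thm:srb} in Section~\ref{sec:srb} and Theorem~\ref{thm:chaos} in Section~\ref{sec:chaos}.

\subsection{Consequences: two-state processes and long-range order}
In Section~\ref{sec:two} we decide between logarithmic and exponential mixing for an open dense set of two-state rules. For these rules the SRB measures are periodic, which is why Theorem~\ref{thm:chaos} uses three states. In Section~\ref{sec:order} we deduce long-range order from Theorem~\ref{thm:chaos}, and we show that a reversible process with such order needs linear time to mix.

Collective chaos in sparse networks has been observed in simulations~\cite{LOPT}. On lattices, heuristic arguments suggest that distant regions drift out of phase~\cite{BGHJ}. Durrett and Remenik~\cite{DR} proved finite-time convergence of a particle system to a chaotic map, with global or growing dispersal range. Other approximations over finite times include~\cite{SMB,HMP} and, at bounded degree, \cite{LRW}. Such approximations make limits of stationary laws invariant~\cite{BL}, but do not say which invariant measure appears. For coupled maps, recent work treats macroscopic Lyapunov exponents under global coupling~\cite{AT} and uniform-in-time synchronization under a contraction hypothesis~\cite{ST}. We know of no earlier proof that a stationary particle system on general bounded-degree expanders has chaotic SRB statistics.

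Several ideas in the proofs are borrowed. Lemma~\ref{lem:grad} is a gradient bound of Bakry--\'Emery type. Lemma~\ref{lem:slave} trades hidden variables for memory, in the spirit of Mori and Zwanzig, and controls adaptivity by information as in~\cite{RZ}. The route to SRB measures through entropy follows~\cite{Ki,CY}. Lemma~\ref{lem:scaling} constructs a scaling function in the sense of Sullivan~\cite{Su}.

\section{Proof of Theorem~\ref{thm:srb}}\label{sec:srb}
\noindent
The probabilistic part of the proof shows that the systematic error is a smooth function of past mean states, up to a remainder much smaller than the noise. The deterministic part compares two paths that stay close to each other. An entropy estimate combines the two.

Constants $c,C$ depend only on $g$ unless stated otherwise, and $\lambda$ is always assumed small. Since $P$ has trace zero, $n\ge1/\lambda$, so $n$ is large. The initial state is deterministic unless stated otherwise, and $(\F_t)$ is the natural filtration. Extend $g$ to a $C^3$ map on $\R^k$ with bounded derivatives and with values in a compact convex subset $\Delta_0$ of the interior of $\Delta$.

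For $h:S^V\to\R$ and $p\in\Delta^V$, let $\tilde h(p)=\E_ph$ be the expectation under the product law $p$. Let $x^{v,a}$ be $x$ with $x_v$ replaced by $a$, and define
\[
\sigma(h)^2=\sup_{p\in\Delta_0^V}\var_ph,\qquad [h]^2=\max_x\sum_{v\in V,\,a\in S}\big(h(x^{v,a})-h(x)\big)^2 .
\]
The Efron--Stein inequality and the tail bound $\P_p(|h-\E_ph|>r)\le2e^{-r^2/(2[h]^2)}$, see \cite[Theorems 3.1 and 6.7]{BLM}, give
\begin{equation}\label{eq:conc}
\sigma(h)\le[h],\qquad \E_p\exp\frac{(h-\E_ph)^2}{8[h]^2}\le2 .
\end{equation}
Let $Q$ be the transition operator of the process. For $u\in\R^k$ define
\[
Q_uh(x)=\tilde h(p(x,u)),\qquad p_v(x,u)=g\big(u+(Ax)_v\big).
\]
Then $Qh(x)=Q_{\bar x}h(x)$. Holding $u$ fixed removes the instability.

\begin{lemma}\label{lem:grad}
There is $\kappa=C\lambda$ such that, for all $h,u,u',x,x'$,
\[
[Q_uh]\le\kappa\sigma(h),\qquad |Q_uh(x)-Q_{u'}h(x')|\le\sqrt n\,\big(\kappa\one_{x\ne x'}+C|u-u'|\big)\sigma(h).
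\]
\end{lemma}

\begin{proof}
For $p\in\Delta_0$, the density of the law $p+\delta$ with respect to the law $p$ is $1+q_p(\delta)$. Here $q_p(\delta)$ has mean zero, is linear in $\delta$, and has $L^2$ norm at most $C|\delta|$. Hence, for $p\in\Delta_0^V$,
\[
|D\tilde h(p)\delta|=\Big|\E_p\Big[(h-\E_ph)\sum_zq_{p_z}(\delta_z)\Big]\Big|\le C\sigma(h)\|\delta\|_2 .
\]
The second assertion follows, because $\|A(x-x')\|_2\le C\lambda\sqrt n$.

For the first, fix $p=p(x,u)$. For $i=(v,a)$ put
\[
\delta^i_z=p_z(x^{v,a},u)-p_z=A_{zv}\,Dg(u+(Ax)_z)(a-x_v)+\O(A_{zv}^2).
\]
Let $B^z$ be the Gram matrix of the functions $q_{p_z}(\delta_z^i)$, indexed by $i$, and let $B=\sum_zB^z$. The matrix $(A_{zv}^2)$ has row and column sums at most $\lambda^2$, so its norm is at most $\lambda^2$. For every vector $\gamma$ we therefore have
\[
\gamma^{\mathsf T}B\gamma\le C\sum_z\Big|\sum_i\gamma_i\delta^i_z\Big|^2\le C\lambda^2\|\gamma\|_2^2 .
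\]
Put $L_i=\prod_z(1+q_{p_z}(\delta^i_z))-1$. The Gram matrix of the $L_i$ has entries $\prod_z(1+B^z_{ii'})-1$. By the Schur product theorem it is dominated, as a quadratic form, by $\sum_{r\ge1}B^{\circ r}/r!$. The entrywise power $B^{\circ r}$ is a principal submatrix of $B^{\otimes r}$. So this Gram matrix has norm at most $e^{\|B\|}-1\le C\lambda^2$. Finally,
\[
Q_uh(x^{v,a})-Q_uh(x)=\E_p[(h-\E_ph)L_i],
\]
and the squares of these numbers sum to at most $C\lambda^2\var_ph$.
\end{proof}

For a sequence $\uu=(u_0,u_1,\dots)$ put $h_j(x;\uu)=Q_{u_{j-1}}\cdots Q_{u_0}h(x)$. By Lemma~\ref{lem:grad}, for $j\ge1$ we have $[h_j]\le\kappa^j\sigma(h)$, and the oscillation of $h_j$ in $x$ is at most $\sqrt n\kappa^j\sigma(h)$. As $h_{j+1}$ is an average of $h_j$, there is a limit $h_\infty(\uu)$ independent of $x$. Moreover,
\begin{equation}\label{eq:hj}
\begin{split}
|h_j(x;\uu)-h_\infty(\uu)|&\le\sqrt n\,\kappa^j\sigma(h),\\
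|h_j(x;\uu)-h_j(x;\uu')|&\le C\sqrt n\,\sigma(h)\sum_{i<j}\kappa^i|u_i-u_i'| .
\end{split}
\end{equation}
We wish to substitute the random history $\mm_t=(m_t,m_{t-1},\dots)$ for $\uu$, where $m_s=m_0$ for $s<0$. The cost is measured by Shannon entropy. If $W$ takes finitely many values, and $Z(w)>0$ are random variables with $\E[Z(w)\mid\mathcal G]\le1$ for each $w$, then
\begin{equation}\label{eq:info}
\E\log Z(W)\le H(W\mid\mathcal G).
\end{equation}
Indeed, $q(w)=\P(W=w\mid\mathcal G)$ satisfies $\E[Z(W)q(W)]\le\sum_w\E[Z(w)q(w)]\le1$, and Jensen's inequality applies.

\begin{lemma}\label{lem:slave}
For every $h$ and every $t\ge0$,
\[
\E\big|Qh(X(t))-h_{t+1}(X(0);\mm_t)\big|\le C\sqrt\lambda\,\sigma(h).
\]
\end{lemma}

\begin{proof}
Round $m_s$ to a point $\hat m_s$ of the lattice $\kappa n^{-1/2}\Z^k$, and let
\[
H^*=\sup_{s\ge1}H(\hat m_s\mid\hat m_0,\dots,\hat m_{s-1})<\infty .
\]
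For $1\le j\le t$, $s=t-j+1$, and deterministic $\uu$, define
\[
D_j(\uu)=h_j(X(s);\uu)-\E[h_j(X(s);\uu)\mid\F_{s-1}].
\]
This depends only on $u_0,\dots,u_{j-1}$. Apply \eqref{eq:conc} and \eqref{eq:info} with $W=(\hat m_t,\dots,\hat m_s)$ and $\mathcal G=\F_{s-1}$ to obtain
\[
\E D_j(\hat\mm_t)^2\le8\kappa^{2j}\sigma(h)^2(\log2+jH^*).
\]
The conditional expectation in $D_j$ is $Q_{m_{s-1}}h_j(X(s-1);\uu)$. Replacing $m_{s-1}$ by $\hat m_{s-1}$ and using Lemma~\ref{lem:grad}, we get
\[
h_j(X(s);\hat\mm_t)-h_{j+1}(X(s-1);\hat\mm_t)=D_j(\hat\mm_t)+\O(\kappa^{j+1}\sigma(h)).
\]
Likewise $Qh(X(t))=h_1(X(t);\hat\mm_t)+\O(\kappa\sigma(h))$. Summation over $j$ yields
\begin{equation}\label{eq:boot}
\E\big|Qh(X(t))-h_{t+1}(X(0);\hat\mm_t)\big|\le C\kappa\sqrt{1+H^*}\,\sigma(h).
\end{equation}

To bound $H^*$, apply \eqref{eq:boot} to the coordinates of $\bar x$, for which $\sigma\le Cn^{-1/2}$. It shows that $\hat m_{t+1}$ is within mean distance $Cn^{-1/2}\sqrt{1+H^*}$ of a function of $\hat m_0,\dots,\hat m_t$. A $\Z^k$-valued variable of mean norm $a$ has entropy at most $C+k\log(1+a)$. Thus
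\[
H^*\le C+k\log\big(\sqrt{1+H^*}/\kappa\big),
\]
which implies $H^*\le C\log(1/\kappa)$. Insert this in \eqref{eq:boot} and remove the rounding by \eqref{eq:hj}.
\end{proof}

For $h(x)=\bar x$, write $\Psi_t(\uu)=h_{t+1}(X(0);\uu)$ and $\Psi=h_\infty$. Let $\xi_{t+1}=m_{t+1}-\E[m_{t+1}\mid\F_t]$. Lemma~\ref{lem:slave} says that
\begin{equation}\label{eq:macro}
m_{t+1}=\Psi_t(\mm_t)+\xi_{t+1}+e_t,\qquad \E|\xi_{t+1}|\le\frac C{\sqrt n},\quad \E|e_t|\le C\sqrt{\frac\lambda n},
\end{equation}
where $e_t$ is $\F_t$-measurable. By \eqref{eq:hj}, the same holds with $\Psi$ in place of $\Psi_t$ when $t\ge\log n$. Also $\E[m_{t+1}\mid\F_t]=g(m_t)+\O(\lambda)$. So for each $\delta>0$ and small enough $\lambda$, Hoeffding's inequality gives
\begin{equation}\label{eq:pseudo}
\P\big(|m_{t+1}-g(m_t)|>\delta\mid\F_t\big)\le Ce^{-c\delta^2n}.
\end{equation}

Let $\|\cdot\|_{C^r}$ denote the sum of the sup norms of all partial derivatives of order at most $r$.

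\begin{lemma}\label{lem:smooth}
Fix $0<\beta\le1/2$. If $\lambda$ is small enough, then
\[
\Psi_t(\uu)=g(u_0)+\sum_{j=0}^t\psi_j(u_0,\dots,u_j),\qquad\|\psi_j\|_{C^2}\le\beta^{j+1}.
\]
In particular, both $\Psi_t(\uu)-g(u_0)$ and $\Psi(\uu)-g(u_0)$ change by at most $2\beta\sum_i2^{-i}|u_i-u_i'|$ when $\uu$ is replaced by $\uu'$.
\end{lemma}

\begin{proof}
Put $\psi_0=\Psi_0-g(u_0)$ and $\psi_j=\Psi_j-\Psi_{j-1}$. We have $|\psi_0|\le C\lambda$, and $|\psi_j|\le C\kappa^j$ for $j\ge1$.

Next, let $F(x,w)$ be a $C^3$ function of $x\in\Delta^V$ and of some parameters $w$, and let $\tilde F(p,w)=\E_pF(\cdot,w)$. A partial derivative of $\tilde F$ that involves one vertex twice vanishes. Any other is an average of iterated finite differences. It is therefore bounded by $C$ times the sup norms of the derivatives of $F$ in the same vertices and parameters. So $\|\tilde F\|_{C^3}\le C\|F\|_{C^3}$. Since $\sum_z|A_{vz}|\le2$, each $p_v(x,u)$ has $C^3$ norm at most $C$. By the chain rule, substituting $p=p(x,u)$ also costs only a constant factor. Induction gives $\|\psi_j\|_{C^3}\le C^{j+1}$.

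The Landau--Kolmogorov inequality, applied along lines, now gives $\|\psi_j\|_{C^2}\le C^{j+1}\lambda^{(j+1)/6}$.
\end{proof}

So far hyperbolicity has not been used. It enters in the deterministic part.

\begin{lemma}\label{lem:two}
Let $g$ be hyperbolic. There are $\delta,\tau\in(0,1)$ with the following property. Let $y,y'\in\Delta^\Z$ and $w=y-y'$. Suppose that for $a\le t\le b$ the three numbers $|y_{t+1}-g(y_t)|$, $\dist(y_t,\mathcal R)$, $|w_t|$ are at most $\delta$, and that
\[
|w_{t+1}-g(y_t)+g(y'_t)|\le\eta_t+\delta\sum_{i\ge0}2^{-i}|w_{t-i}|
\]
for some $\eta_t\ge0$. Then, for $a\le t\le b$,
\[
|w_t|\le C\Big(\tau^{t-a}+\tau^{b-t}+\sum_{s=a}^b\tau^{|t-s|}\eta_s\Big).
\]
\end{lemma}

\begin{proof}
Let $(z_s)$ be a two-sided orbit in $\mathcal R$. Propagate the stable component of $w$ forward and the unstable component backward. For a large constant $\ell$ this gives
\[
|w_t|\le\tfrac15\big(|w_{t-\ell}|+|w_{t+\ell}|\big)+C\sum_{s=t-\ell}^{t+\ell-1}|w_{s+1}-Dg(z_s)w_s| .
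\]
Suppose that $a+\ell\le t\le b-\ell$. Since $g(\mathcal R)=\mathcal R$, we can choose $z$ within $C\delta$ of $y$ on $[t-\ell,t+\ell]$. Each summand is then at most $\eta_s+C\delta\sum_i2^{-i}|w_{s-i}|$.

Choose $\tau\in[2/3,1)$ with $\tau^{-\ell}\le3/2$. Fix $t_0\in[a,b]$ and put $M=\sup_t\tau^{|t-t_0|}|w_t|$. For $t$ as above,
\[
\tau^{|t-t_0|}|w_t|\le\big(\tfrac35+C\delta\big)M+C\sum_{s=a}^b\tau^{|s-t_0|}\eta_s .
\]
For all other $t$, the left side is at most $C(\tau^{t_0-a}+\tau^{b-t_0})$. Take $\delta$ small and solve for $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srb}]
Suppose that the bound fails along a sequence with $\lambda\to0$ and $T/\log n\to\infty$. The distance to $\mathcal S$ is convex. Cutting time into intervals and using the Markov property, we may therefore assume $T\le n$. Pass to a subsequence along which the empirical measure converges in law. By \eqref{eq:pseudo}, the limit is a random invariant measure. Let $\mu$ be its mean.

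It suffices to prove $\ent(\mu)\ge\chi(\mu)$. Indeed, both functionals commute with averages of invariant measures~\cite{Wa}, and $\ent\le\chi$ always holds by Ruelle's inequality~\cite{Ru}. The limit then lies in $\mathcal S$ almost surely, a contradiction.

Fix $j\ge2$. Take a finite partition of $\Delta$ with $\mu$-null boundaries and with diameter $\alpha\le\delta$. Here $\delta$ comes from Lemma~\ref{lem:two}, and $\alpha$ will be small in terms of $j$. Let $W$ be the sequence of cells visited by $m_0,\dots,m_T$. By subadditivity and concavity, $H(W)/T$ is at most $o(1)$ plus $1/l$ times the entropy of a block of length $l$ at a uniformly random position. For fixed $l$, this block converges in law to the itinerary of a $\mu$-distributed point. Letting $l\to\infty$ gives
\begin{equation}\label{eq:upper}
\limsup H(W)/T\le\ent(\mu).
\end{equation}

For the lower bound, sample independently of $X$ a trajectory $X^w$ conditioned on $W=w$, for each possible $w$. Put $X'=X^W$. Then $X'$ has the law of $X$, and $d_t=m_t-m'_t$ satisfies $|d_t|\le\alpha$ for $t\le T$.

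Call $t$ \emph{good} if $[t-C_1\log n,t+C_1\log n]\subset[0,T)$ and, on this interval, $m'$ is a $\delta$-pseudo-orbit within $\delta$ of $\mathcal R$. Every point outside $\mathcal R$ has a neighborhood that sufficiently fine pseudo-orbits visit at most once. By compactness, such pseudo-orbits have boundedly many points at distance at least $\delta$ from $\mathcal R$. By \eqref{eq:pseudo}, the expected number of bad times is thus $o(T)$. If $C_1$ is large, then \eqref{eq:macro} and Lemmas~\ref{lem:smooth} and~\ref{lem:two} give
\begin{equation}\label{eq:close}
\E\big[\one_{t\text{ good}}|d_s|\big]\le Cn^{-1/2}\qquad\text{for }|s-t|\le2\log n,
\end{equation}
with $C$ independent of $j$ and $\alpha$.

Fix $t$. Put $B_s=Dg(m'_{t+j-1})\cdots Dg(m'_s)$, with $B_{t+j}=I$, and
\[
U_t=\sqrt n\Big(B_td_t+\sum_{s=t+1}^{t+j}B_s(\xi_s-\xi_s')\Big).
\]
By \eqref{eq:macro}, \eqref{eq:close} and Lemma~\ref{lem:smooth}, for $t\le s<t+j$ we have
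\[
\E\big[\one_{t\text{ good}}|d_{s+1}-Dg(m_s')d_s-\xi_{s+1}+\xi'_{s+1}|\big]\le(C\alpha+o(1))n^{-1/2}.
\]
Choose $\alpha$ so small that $\E[\one_{t\text{ good}}|U_t-\sqrt n\,d_{t+j}|]\le1$ eventually. Then $\E[\one_{t\text{ good}}|U_t|]\le C$.

On the other hand, $U_t$ is rarely bounded if $X'$ is replaced by a fixed trajectory. Let $\Sigma(p)$ be the covariance of the law $p$. Given $\F_s$, the vector $\sqrt n\,\xi_{s+1}$ is a normalized sum of bounded independent vectors, with covariance $\Sigma(g(m_s))+\O(\lambda)$. By the central limit theorem and \eqref{eq:pseudo}, the conditional law of $(\sqrt n\,\xi_{t+i})_{1\le i\le j}$ given $\F_t$ is therefore asymptotic to that of independent Gaussians with covariances $\Sigma(g^i(m_t))\succeq cI$. This holds in the bounded Lipschitz metric, uniformly in $X(t)$.

The corresponding Gaussian version of $U_t$ has covariance at least $c(I+B_{t+1}B_{t+1}^{\mathsf T})$. Its density is at most $C/\Lambda(B_{t+1})$, where $\Lambda$ denotes the product of the singular values that exceed $1$. Since $\Lambda(B_{t+1})\le C^j$, we eventually have, for every fixed trajectory in place of $X'$,
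\[
\E\big[e^{-|U_t|}\mid\F_t\big]\le C_2/\Lambda(B_{t+1}),
\]
with $C_2$ independent of $j$.

Consider the product of $C_2^{-1}\Lambda(B_{t+1})e^{-|U_t|}$ over the good $t$ in one residue class modulo $j$. Computed with $X^w$ in place of $X'$, it is a variable $Z(w)$ of mean at most $1$. Apply \eqref{eq:info} and average over the residue classes:
\[
H(W)\ge\frac1j\sum_{t<T}\E\Big[\one_{t\text{ good}}\big(\log\Lambda(B_{t+1})-\log C_2-|U_t|\big)\Big].
\]
Together with \eqref{eq:upper}, this gives
\[
\ent(\mu)\ge\frac1j\Big(\int\log\Lambda(Dg^{j-1})\,d\mu-C\Big).
\]
By Oseledets' theorem, the right side tends to $\chi(\mu)$ as $j\to\infty$. The assertion about $\pi$ follows by convexity.
\end{proof}

\section{Proof of Theorem~\ref{thm:chaos}}\label{sec:chaos}
\noindent
We construct rules that double an angle. The deterministic part of the proof encodes the orbits of $\Psi$ by binary digits and finds their natural law. The probabilistic part shows that the digits of the random path have this law, up to a polynomially small error.

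\subsection{The rules}
Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,6]$ and to $0$ on $[7,\infty)$. Let $\varphi:\mathbb C\to\mathbb C$ be smooth, preserve each ray from the origin, and have nondecreasing modulus along it. We require $\varphi(w)=w$ for $|w|\le7$ and $|\varphi(w)|=10$ for $|w|\ge11$. Define
\[
g_0(z)=\varphi\big(z^2-9\zeta(|z|)\big),\qquad\mathcal U=\{\text{rules } g:\|g-g_0\|_{C^2}<\beta\},
\]
where $\beta$ is a small absolute constant. The constants implicit in $\O(\beta)$ will depend only on $g_0$ and $\Delta$.

The map $g_0$ sends $\{|z|\ge4.5\}$ to the circle $\{|z|=10\}$. On $\A=\{9\le|z|\le11\}$ we use the coordinates $z=(10+\rho)e^{2\pi i\theta}$, in which $g_0(\theta,\rho)=(2\theta,0)$.

Fix $g\in\mathcal U$. A two-sided orbit in its chain recurrent set lies either in $\{|\rho|\le\beta\}$ or in $\{|z|\le5\}$. In the first case $Dg=\operatorname{diag}(2,0)+\O(\beta)$, and the required splitting exists by the roughness of exponential dichotomies~\cite[Theorem 7.6.7]{He}. In the second case the orbit stays in $\{|z^2-9|\le6\}$. This set has two components, on which $|\operatorname{Re}z|\ge\sqrt3$, and $g$ expands distances by a factor at least $3$ within each. So $g$ is hyperbolic.

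An invariant measure in the disc has $\ent\le\log2<2\log3\le\chi$. Hence all SRB measures live in $\{|\rho|\le\beta\}$. By \eqref{eq:pseudo}, the mean state leaves $\A$ with probability at most $Ce^{-cn}$ per step. Theorem~\ref{thm:srb} with $\ve=1/8$ therefore gives $T_0\le C\log n$ such that
\begin{equation}\label{eq:enter}
\P(m_{T_0}\in\A)\ge1/2\quad\text{for every initial state}.
\end{equation}

\subsection{The deterministic part}
Apply Lemma~\ref{lem:smooth} with our $\beta$. On $\A^\N$, in polar coordinates,
\[
\Psi(\uu)=(2\theta(u_0),0)+\phi(\uu),
\]
where $\phi=(\phi^\theta,\phi^\rho)$ satisfies $\|\phi\|_{C^2}=\O(\beta)$. From now on in this section, Lemma~\ref{lem:two} is applied to $g_0$, whose chain recurrent set contains the circle. For small $\beta$, the difference $\Psi(\uu)-g_0(u_0)$ is covered by the memory term in that lemma.

Let $(y_t)_{t\ge s}$ be an $\O(\beta)$-pseudo-orbit of $g_0$ in $\A$. Lift its angles to $\R$ so that $\theta_{t+1}=2\theta_t+\O(\beta)$. Define its \emph{phase} and its \emph{digits} by
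\[
\omega=\lim_{t\to\infty}2^{-t}\theta_t,\qquad b_t=\lfloor2^{t+1}\omega\rfloor\bmod2 .
\]
Then $\theta_t=2^t\omega+\O(\beta)$.

A \emph{curve launched at time $s$} is a family of orbits obtained as follows. Fix a past $(y_t)_{t<s}$ in $\A$ and a value of $\rho_s$, let $\theta_s=r$ range over $\R$, and iterate $\Psi$. Write $y_t(r)=(\theta_t(r),\rho_t(r))$ and $J_t=\theta_t'$. In the maximum norm, induction gives
\begin{equation}\label{eq:dist}
1.9\le J_{t+1}/J_t\le2.1,\qquad|y_t'|\le J_t,\qquad|y_t''|\le J_t^2 .
\end{equation}
For the last bound, use $|y_{t+1}''|\le(2+\O(\beta))J_t^2\le J_{t+1}^2$. Consequently $J_t$ varies by a factor at most $\exp|\theta_t(I)|$ on any interval $I$. Also $\omega(r)$ is an increasing homeomorphism of $\R$.

A \emph{cylinder of level $t\ge s$} is an interval $I=\{r:\lfloor2^t\omega(r)\rfloor=q\}$ with $q\in\Z$. It determines $b_s,\dots,b_{t-1}$, and $|\theta_t(I)|=1+\O(\beta)$. Let $I_1\subset I$ be the subinterval on which $b_t=1$.

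\begin{lemma}\label{lem:scaling}
There is a function $\Gamma:\{0,1\}^\N\to[c,1-c]$ whose values differ by at most $Ce^{-ci}$ on sequences with the same first $i$ entries, and which has the following property. For every cylinder $I$ of level $t$ on a curve launched at time $s$, and every continuation of its digits into the past,
\[
\big||I_1|/|I|-\Gamma(b_{t-1},\dots,b_s,\dots)\big|\le Ce^{-c(t-s)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dist}, the ratios lie in $[c,1-c]$. It is enough to show that they differ by at most $Ce^{-ci}$ for two cylinders $I,I'$, on possibly different curves, whose last $i$ digits agree. Then $\Gamma$ is defined as a limit. After a shift of time, both cylinders have level $t$.

Take one of the three endpoints of $I$ and $I_1$, and the corresponding point of $I'$. For $l\ge t-i$ their phases satisfy $2^l(\omega-\omega')\in\Z$, and this integer is the same for all three choices. The two orbits are therefore $\O(\beta)$-close after time $t-i$. By Lemma~\ref{lem:two}, at time $t-a$ their lifted angles differ by that integer up to an error $C\tau^{i-a}$.

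By \eqref{eq:dist}, the interval $\theta_{t-a}(I)$ has length between $c\,2.1^{-a}$ and $C\,1.9^{-a}$, and $\theta_{t-a}$ preserves the ratio $|I_1|/|I|$ up to $C\,1.9^{-a}$. The same holds for $I'$. The two ratios thus differ by at most $C\,1.9^{-a}+C\,2.1^a\tau^{i-a}$. Let $a$ be a small fixed fraction of $i$.
\end{proof}

We use a standard fact about chains with complete connections~\cite{BFG}. For such a $\Gamma$ there is a unique stationary law $\nu$ on $\{0,1\}^\Z$ with $\nu(b_0=1\mid b_{-1},b_{-2},\dots)=\Gamma(b_{-1},b_{-2},\dots)$. If the chain is run from any past, its digits from time $i$ on are within $Ce^{-ci}$ of $\nu$ in total variation. The constants depend only on those in Lemma~\ref{lem:scaling}. In particular $\nu$ is mixing, and its entropy is at least $c$. Multiplying the ratios in Lemma~\ref{lem:scaling} and using \eqref{eq:dist}, we find that a cylinder of level $t$ satisfies
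\begin{equation}\label{eq:gibbs}
|\theta_l(I)|\asymp\nu[b_l\dots b_{t-1}]\qquad(s\le l\le t).
\end{equation}

Given $b\in\{0,1\}^\Z$, we look for a two-sided orbit of $\Psi$ with angles $0.b_tb_{t+1}\ldots+\vartheta_t$ modulo $1$. The equations are
\[
\vartheta_t=\tfrac12\big(\vartheta_{t+1}-\phi^\theta(y_t,y_{t-1},\dots)\big),\qquad\rho_{t+1}=\phi^\rho(y_t,y_{t-1},\dots).
\]
They define a contraction of the unit ball in the sup norm. Its fixed point $y(b)$ has $\vartheta_t,\rho_t=\O(\beta)$. The map $b\mapsto y(b)$ commutes with the shift, and $y(b)$ has digits $b$ for $\nu$-almost every $b$. We define $y=y(b)$ with $b\sim\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:chaos}(i)]
Only the density bound remains. Take a curve launched at time $0$ and choose $r$ uniformly in a cylinder of level $0$. By Lemma~\ref{lem:scaling}, the law of its digits from time $t$ on tends to $\nu$ in total variation. By Lemma~\ref{lem:two}, $y_t(r)$ then converges in law to $y_0$. Since $\theta_t(r+1)=\theta_t(r)+2^t$, the cylinder splits into $2^t$ intervals, each mapped by $\theta_t$ onto an interval of length $1$. On each of them $J_t$ varies by a factor at most $e$. So $\theta_t(r)\bmod1$ has a density between $e^{-1}$ and $e$, and these bounds pass to the limit.
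\end{proof}

\subsection{The probabilistic part}
We first show that the law of the angle is smooth on a polynomial range of scales. Angles of $m$ are lifted along the path. This is possible except on an event of exponentially small probability, where they may be defined arbitrarily.

\begin{lemma}\label{lem:clt}
There are $0<\ve<1/100$ and $j=\lfloor c\log n\rfloor$ with the following property. If $m_0\in\A$, then $\theta(m_j)$ is within Kolmogorov distance $Cn^{-1/6}$ of a normal law with standard deviation $\varsigma\in[n^{-1/2+3\ve},n^{-0.49}]$.
\end{lemma}

\begin{proof}
\emph{Normal approximation.} Put
\[
\|h\|_*=\max_v\Big(\sup|\nabla_v\tilde h|+\sum_w\sup|\nabla_v\nabla_w\tilde h|\Big).
\]
Since $P$ is doubly stochastic, the argument of Lemma~\ref{lem:smooth} gives $\|Qh\|_*\le C\|h\|_*$. The same holds for the first-order term alone.

Let $Z=\sqrt n\,a\cdot m_j$ with $|a|\le1$. Then $\E[Z\mid\F_t]=F_t(X(t))$ with $\|F_t\|_*\le C^jn^{-1/2}$. Number the vertices and reveal the states one at a time. This writes $Z-\E Z$ as a sum of $nj$ martingale differences
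\[
\nabla_v\tilde F_t\big(X_1(t),\dots,X_{v-1}(t),p_v,\dots,p_n\big)\cdot(X_v(t)-p_v),\qquad p_w=g(X_{N_w}(t-1)).
\]
Each is at most $C^jn^{-1/2}$ in size, so $\var Z\le C^j$.

Let $V_t$ be the sum of their conditional variances at time $t$. It is a function of $X(t-1)$ and $X(t)$. By the bound on $\|F_t\|_*$, changing one state changes it by at most $C^j/n$. This property passes to $\E[V_t\mid\F_s]$ for $s<t$, with a larger $C$. The Efron--Stein inequality at each step gives $\var V_t\le C^j/n$.

For a martingale of total variance $1$, with differences $\gamma_i$ and total conditional variance $V$, the Heyde--Brown theorem~\cite{HB} bounds the Kolmogorov distance to the normal law by $C(\sum\E\gamma_i^4+\E(V-1)^2)^{1/5}$. If $\var Z\ge1$, we obtain the bound $(C^j/n)^{1/5}$ for $Z$. Choose $c$ so that all these factors $C^j$ are at most $n^{1/100}$.

\emph{The variance.} Put $z_i=\E m_i$ and $w_i=m_i-z_i$. The preceding estimates give
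\begin{equation}\label{eq:short}
\E|w_i|^2\le Cn^{-0.99}\qquad(i\le j).
\end{equation}
Hence $z_{i+1}=g_0(z_i)+\O(\beta)$ and $z_i\in\A$. Let $M_i=\max_{l\le i}\E|w_l|$. By \eqref{eq:macro} and Lemma~\ref{lem:smooth}, for small $\lambda$,
\[
w_{i+1}=Dg_0(z_i)w_i+\xi_{i+1}+R_i,\qquad\E|R_i|\le\O(\beta)(M_i+n^{-1/2}),
\]
where $R_i$ is $\F_i$-measurable. Put $a_i=\nabla\theta(z_i)$ and $v_i=\E|a_i\cdot w_i|$. We have $a_{i+1}^{\mathsf T}Dg_0(z_i)=2a_i^{\mathsf T}+\O(\beta)$, and $Dg_0(z_i)w$ depends only on $a_i\cdot w$. Conditional Jensen's inequality removes $\xi_{i+1}$ from a lower bound on $v_{i+1}$. With absolute constants $c_0,C_0$, this gives $v_1\ge c_0n^{-1/2}$ and
\begin{align*}
v_{i+1}&\ge2v_i-\O(\beta)(M_i+n^{-1/2}),\\
\E|w_{i+1}|&\le C_0(v_i+n^{-1/2})+\O(\beta)M_i .
\end{align*}
If $v_1\le\dots\le v_i$, the second inequality bounds $M_i$ by an absolute multiple of $v_i$. The first then gives $v_{i+1}\ge1.5v_i$. By induction, the standard deviation $\varsigma$ of $a_j\cdot m_j$ is at least $c_0\,1.5^{j-1}n^{-1/2}$, which exceeds $n^{-1/2+3\ve}$ for small $\ve$.

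Finally, by \eqref{eq:short}, all $|w_i|$ are at most $n^{-0.35}$ with probability at least $1-Cjn^{-0.29}$. On this event $\theta(m_j)=\theta(z_j)+a_j\cdot w_j+\O(n^{-0.7})$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:shadow}
If $m_0\in\A$, there is a coupling of $X$ and $y$, and an event $\cE$ of probability at least $1-Cn^{-c}$, such that for $C\log n\le t\le n^c$
\[
\one_\cE|m_t-y_t|\le n^{-2/5},\qquad\E\big[\one_\cE|m_t-y_t|\big]\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Take $\ve$ and $j$ from Lemma~\ref{lem:clt}. Put $N=\lfloor n^{\ve/2}\rfloor$ and $\eta_t=|m_{t+1}-\Psi(\mm_t)|$. Let $\cE_0$ be the event that $m$ is a $\beta$-pseudo-orbit of $g$ up to time $N$ and that $\eta_t\le n^{-1/2+\ve}$ for $\log n\le t<N$. By \eqref{eq:macro} and \eqref{eq:pseudo}, it fails with probability at most $Cn^{-\ve/2}$. On $\cE_0$, continue the path after time $N$ by iterating $\Psi$, and let $b_t$ be its digits. Off $\cE_0$ put $b_t=0$.

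Write $\Gamma_t=\Gamma(b_{t-1},\dots,b_0,0,\dots)$. We claim that there are $C_1$ and $0<c_1\le\ve/2$ such that
\begin{equation}\label{eq:digit}
\big|\E\big[f(b_0,\dots,b_{t-1})(b_t-\Gamma_t)\big]\big|\le Cn^{-c_1}
\end{equation}
whenever $C_1\log n\le t\le N$ and $|f|\le1$.

Put $L=n^{-1/2+2\ve}$. To each word $b_0\dots b_{t-1}$ assign the largest $s$ with $\nu[b_{s+j}\dots b_{t-1}]\le L$. Because $\Gamma\in[c,1-c]$, this probability is comparable to $L$, and $t-s-j\asymp\log n$. At the cost of a factor $C\log n$, we may assume that $f$ is supported on words with one given $s$. By the choice of $C_1$, the time $s$ exceeds a large multiple of $\log n$.

Condition on a history up to time $s$ that is compatible with $\cE_0$. Consider the curve launched at time $s$ with past $(m_i)_{i<s}$ and with the radial coordinate of $m_s$. Let $r_0=\theta(m_s)$. On $\cE_0$, let $r$ be the parameter whose phase equals that of $m$. The paths $y(r)$ and $m$ agree before time $s$ and are $\O(\beta)$-close from then on. Lemma~\ref{lem:two}, applied on $[1,\infty)$, gives
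\[
|\theta_{s+i}(r)-\theta(m_{s+i})|\le C|r-r_0|+Cn^{-1/2+\ve}\qquad(i\ge0).
\]
Direct iteration gives $|\theta_{s+i}(r_0)-\theta(m_{s+i})|\le C^in^{-1/2+\ve}$. Moreover $|\theta_{s+i}(r)-\theta_{s+i}(r_0)|\ge1.9^i|r-r_0|$. Taking $i$ to be a large constant, we get $|r-r_0|\le Cn^{-1/2+\ve}$. Thus $\Theta=\theta_{s+j}(r)$ is within $Cn^{-1/2+\ve}$ of $\theta(m_{s+j})$.

Given $\F_s$, the number $\Theta$ determines the phase and hence all digits. So on $\cE_0$ the integrand in \eqref{eq:digit} equals $F(\Theta)$, for an $\F_s$-measurable function $F:\R\to[-1,1]$. By \eqref{eq:gibbs}, $F$ is supported on disjoint intervals $\theta_{s+j}(I)$ of length comparable to $L$. Each consists of two subintervals on which $F$ is constant. By Lemma~\ref{lem:scaling} and \eqref{eq:dist}, the mean of $F$ over each interval is $\O(n^{-c})$.

Now apply Lemma~\ref{lem:clt} from the state $X(s)$. The normal density has total variation $C/\varsigma$, so its integral against $F$ is $\O(n^{-c}+L/\varsigma)$, and $L/\varsigma\le n^{-\ve}$. Within $\varsigma\log n$ of its mean, $F$ has at most $C\varsigma\log n/L$ jumps. Replacing the normal variable by $\theta(m_{s+j})$, and then by $\Theta$, therefore costs at most
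\[
C\frac{\varsigma\log n}L\Big(n^{-1/6}+\frac{n^{-1/2+\ve}}\varsigma\Big)+2\P(\cE_0^c\mid\F_s).
\]
The expectation of this quantity is polynomially small, which proves \eqref{eq:digit}.

Taking the supremum over $f$ gives $\E|\P(b_t=1\mid b_0,\dots,b_{t-1})-\Gamma_t|\le Cn^{-c_1}$. Couple one digit at a time up to $N'=n^{c_1/2}$, and use the loss of memory of the $\Gamma$-chain. We obtain $b'\sim\nu$ with $b_t=b_t'$ for all $C\log n\le t\le N'$, except with probability $Cn^{-c}$. Let $\cE$ be the intersection of this event with $\cE_0$, and let $y=y(b')$. On $\cE$, the two paths are $\O(\beta)$-close for $C\log n\le t\le N'/2$. After enlarging $C$, Lemma~\ref{lem:two} gives
\[
|m_t-y_t|\le\frac1n+C\sum_{\log n\le i<N}\tau^{|t-i|}\eta_i\qquad(C\log n\le t\le N'/4).
\]
Both assertions follow from the definition of $\cE_0$ and \eqref{eq:macro}.
\end{proof}

The last lemma passes from mean states to configurations. It holds for every rule, with any number of states.

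\begin{lemma}\label{lem:tv}
Fix $C_1$ and let $T\ge\log n$. Suppose that any two initial states admit a coupling and an event $\cE$ with $\P(\cE)\ge1/5$ and
\[
\E\big[\one_\cE|m_t-m'_t|\big]\le C_1n^{-1/2}\qquad(T-\log n\le t\le T).
\]
If $\lambda$ is small in terms of $g$ and $C_1$, then $\tmix\le CT$, where $C$ depends only on $g$ and $C_1$.
\end{lemma}

\begin{proof}
Let $h$ be the indicator of a set of configurations. By Lemma~\ref{lem:slave} and \eqref{eq:hj},
\[
\E h(X(T+1))=\E h_\infty(\mm_T)+\O(\sqrt\lambda),
\]
and likewise for $X'$. The event $\cE'=\cE\cap\{|m_T-m_T'|\le10C_1n^{-1/2}\}$ has probability at least $1/10$. On it, the product laws $p(x,m_T)$ and $p(x,m_T')$ have bounded $\chi^2$-divergence for every $x$. Their total variation distance is therefore at most $1-c$, with $c$ independent of $\lambda$. So replacing $m_T$ by $m_T'$ in the first argument changes $h_\infty$ by at most $1-c$. Using \eqref{eq:hj} for the other arguments, on $\cE'$ we have
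\[
|h_\infty(\mm_T)-h_\infty(\mm_T')|\le1-c+C\sqrt n\sum_{i\ge1}\kappa^i|m_{T-i}-m'_{T-i}| .
\]
The left side is always at most $1$, so its expectation is at most $1-c/10+C\lambda$. For small $\lambda$, any two laws at time $T+1$ are thus within $1-c/20$ in total variation. Submultiplicativity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}(ii) and (iii)]
By \eqref{eq:enter} and \eqref{eq:pseudo}, the number $q=\pi(\bar x\notin\A)$ satisfies $q\le q/2+CT_0e^{-cn}$. So it is exponentially small. Lemma~\ref{lem:shadow} and a shift of time give (ii).

For the upper bound in (iii), run two copies independently until time $T_0$. Both mean states are then in $\A$ with probability at least $1/4$. In that case use Lemma~\ref{lem:shadow} to couple both copies to the same $y$. Lemma~\ref{lem:tv} now applies with $T=\O(\log n)$.

For the lower bound, start with $m_0\in\A$. By \eqref{eq:short}, at time $j=\lfloor c\log n\rfloor$ the mean state lies in a fixed ball of radius $n^{-0.35}$ with probability $1-o(1)$. By (i) and (ii), this event has $\pi$-probability $o(1)$.
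\end{proof}

\section{Application I: Two-State Processes}\label{sec:two}
\noindent
We return to $\Delta=[0,1]$, the setting of~\cite{SMB}. No monotonicity of $g$ is assumed.

\begin{corollary}[Mixing Dichotomy]\label{cor:two}
There is a $C^3$-open and dense set of two-state rules $g$ for which the following hold. The conclusion of Theorem~\ref{thm:srb} is valid, and $\mathcal S$ consists of the mixtures of uniform measures on attracting cycles. Moreover, there are $\lambda_0,c,C>0$ such that on every regular graph with $\lambda(G)\le\lambda_0$:
\begin{enumerate}[(i)]
\item if $g$ has exactly one attracting periodic point, then $\tmix\le C\log n$;
\item otherwise $\tmix\ge e^{cn}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Kozlovski, Shen and van Strien~\cite{KSS}, an open dense set of $C^3$ interval maps satisfy Axiom~A. Such a map has finitely many attracting cycles, all hyperbolic, and the complement $K$ of their basins is uniformly expanding. The set $\mathcal R$ is contained in the union of $K$ and these cycles, so $g$ is hyperbolic.

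The set $K$ has Lebesgue measure zero~\cite[Theorem III.2.6]{MS}. An ergodic measure on $K$ with $\ent=\chi>0$ would be absolutely continuous by Ledrappier's theorem~\cite{Le}, whose hypotheses can be met by altering $g$ away from $K$. So no such measure exists, and $\mathcal S$ is as claimed.

In case (i), the attracting point is fixed. Take a small interval around it that is mapped into its own interior. By Theorem~\ref{thm:srb}, the mean state enters this interval within $\O(\log n)$ steps with probability at least $3/4$. By \eqref{eq:pseudo}, it then stays there for $n$ steps with probability $1-o(1)$. For two independent copies, Lemma~\ref{lem:two} and \eqref{eq:macro} verify the hypothesis of Lemma~\ref{lem:tv} with $T=\O(\log n)$.

In case (ii), take attracting periodic points $z\ne z'$. Their orbits stay a fixed distance apart, and sufficiently fine pseudo-orbits that start near them follow them forever. By \eqref{eq:pseudo}, two such initial states can be distinguished with high probability for $e^{cn}$ steps.
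\end{proof}

\begin{example}[Noisy majority]
Let $g(x)=\eta+(1-2\eta)(3x^2-2x^3)$ with $0<\eta<1/6$. Each vertex takes the majority of three sampled neighbors and errs with probability $\eta$. The set $\mathcal R$ consists of the repelling fixed point $1/2$ and two attracting fixed points. By Theorem~\ref{thm:srb}, the tie is broken in expected time $\O(\log n)$ from every initial state, provided that $\lambda$ is below a constant depending on $\eta$. For the noiseless rule, which we do not cover, the worst-case bound of Shimizu and Shiraga~\cite{SS} assumes $\lambda=\O(n^{-1/4})$. That is the range in which the systematic error does not exceed the noise.
\end{example}

\section{Application II: Long-Range Order}\label{sec:order}
\noindent
The quantity $\var_\pi(\bar x)=\E_\pi|\bar x-\E_\pi\bar x|^2$ is the average over pairs of vertices of the trace of their covariance. It measures long-range order.

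\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:chaos}, with $\lambda_0$ small enough, $\var_\pi(\bar x)\ge c$ and $\tmix\le C\log n$. In contrast, every reversible occupancy process satisfies $\var_\pi(\bar x)\le C(1+\tmix)/n$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:chaos}. For the second, let $h$ be a coordinate of $\bar x$. Independence of the updates gives $\var_\pi h-\var_\pi Qh\le C/n$. For a reversible chain with absolute spectral gap $\gamma$, the left side is at least $\gamma\var_\pi h$. Finally, $1/\gamma\le C(1+\tmix)$ by~\cite[Theorem 12.5]{LP}.
\end{proof}

Thus a reversible process can have long-range order only if it moves slowly between its phases. In Theorem~\ref{thm:chaos}, the mean state has a continuum of possible values. The dynamics moves between them at every step, and it amplifies fluctuations of size $n^{-1/2}$ until they determine which value is seen.

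\section{Discussion and Concluding Remarks}

\subsection{Scope of the hypotheses}
Our assumptions are stronger than those of the finite-time bounds in~\cite{SMB}. The graph is regular, and the rule is smooth, strictly positive, and independent of the state of the updating vertex. We have not estimated $\lambda_0$. In particular, we make no claim about the logistic random graph of~\cite{SMB}: its rule is neither hyperbolic nor strictly positive, and the line graph of a large complete graph has $\lambda$ close to $1/2$. The theorems do apply to dynamic random $r$-uniform hypergraphs in which intersecting hyperedges interact, for large fixed $r$. The interaction graph is then the complement of a Kneser graph, and $\lambda\to1/r$.

\subsection{Further questions}
Theorem~\ref{thm:chaos} and Corollary~\ref{cor:two} suggest that a hyperbolic rule mixes in logarithmic time on strong expanders exactly when it has a single attractor and that attractor is topologically mixing. Our proof uses the fact that there is one unstable direction. With several directions, the noise becomes visible along them at different times. We also do not know whether the processes of Theorem~\ref{thm:chaos} have a cutoff.

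\end{document}
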